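# The Quantum Complexity of the Lasso on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a well-conditioned block-encoded design, the ridge regression solution can be prepared as a quantum state with polylogarithmically many queries. Doriguello, Lim, Pun, Rebentrost, and Vaidya (Quantum'25) asked for a fully quantum Lasso algorithm built from the same tools. We prove that no comparable algorithm exists, even on average over the standard Gaussian linear model with $n$ observations and $d=\Theta(n)$ features. For every $\delta>0$ there is a constant accuracy at which one copy of an approximate Lasso solution state costs $n^{1-\delta}$ block-encoding queries. The bound holds for quantum communication between the holders of the design and of the observations, so separate preprocessing of the inputs cannot avoid it. With entrywise access to the design, the cost is $n^{1-\delta}\sqrt d$ queries. Deciding whether a single feature is selected obeys the same lower bounds. Both exponents are optimal for state preparation, since $\widetilde O(n)$ and $\widetilde O(n\sqrt d)$ queries suffice to write down a whole approximate regularisation path. The proof builds, from the irrelevant features of the design, a random sign vector that correlates with the Lasso solution but is invisible to bounded polynomials of nearly linear degree.

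## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a design matrix and $y\in\mathbb R^n$ a vector of observations. When $d$ is comparable to $n$ or larger, least squares has to be regularised. Ridge regression adds a squared $\ell_2$-penalty, and its solution $(X^\top X+\lambda I)^{-1}X^\top y$ is linear in $y$. The Lasso [Tib96] adds an $\ell_1$-penalty:

$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^d}\mathcal L^{(\lambda)}(\beta),\qquad \mathcal L^{(\lambda)}(\beta)\triangleq\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$

It selects the *active set* $\mathcal A\triangleq\{j:\hat\beta_j\neq0\}$. Its solutions for varying $\lambda$ form the regularisation path, which the LARS algorithm computes [EHJT04].

For classical first-order methods, the two problems are about equally hard at constant accuracy. Quantum computers can do much more for ridge regression. Given a block-encoding of $X$, linear-systems techniques prepare the solution as a state $|\beta\rangle\triangleq\sum_j\beta_j|j\rangle/\|\beta\|_2$ at a cost polylogarithmic in the dimensions [HHL09, GSLW19, CMP23].

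### 1.1 Fully quantum algorithms for the Lasso

Doriguello *et al.* [DLPRV25] accelerated the search for the next feature to join the active set in LARS. The rest of their iteration is classical and costs $O(n|\mathcal A|+|\mathcal A|^2)$. They asked whether block-encoding techniques could make the algorithm fully quantum. They also suggested that their query lower bound, which reaches $\widetilde\Omega(n^{3/4}\sqrt d)$, is not tight.

The known lower bounds do not answer the first question. They use specially built inputs, and they read a large hidden set off a classical output. An algorithm that returns one state on $\log d$ qubits escapes such arguments, as does one that only works on typical data.

### 1.2 Our work

We consider the usual model of high-dimensional statistics.

**Assumption 1.** The constants $\lambda,\sigma>0$ and $C_0\ge1$ are fixed, and $d\le C_0n$. The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $y=X\beta^*+w$ with independent noise $w\sim\mathcal N(0,\sigma^2I)$. The deterministic vector $\beta^*$ has $\|\beta^*\|_2^2\le C_0n$ and at least $n/C_0$ zero entries, called *null features*.

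We ask the algorithm for very little.

**Definition 2.** A vector $\beta$ is an *$\epsilon$-minimiser* if $\mathcal L^{(\lambda)}(\beta)\le(1+\epsilon)\min\mathcal L^{(\lambda)}$. In the following tasks, probabilities include the choice of the data.

- $\mathsf{State}(\epsilon)$: with probability at least $2/3$, output a state within trace distance $\epsilon$ of $|\beta\rangle$ for some $\epsilon$-minimiser $\beta\ne0$.
- $\mathsf{Select}(\epsilon)$: given a uniformly random $j\in[d]$, decide whether $j\in\mathcal A$, with error probability at most $\epsilon$.

The approximate solutions of [DLPRV25] are $\frac{\epsilon}{1-\epsilon}$-minimisers, so our lower bounds cover them.

**Result 1** (Informal version of Theorem 15 and Corollary 16). *For every $\delta>0$ there is a constant $\epsilon>0$ such that $\mathsf{State}(\epsilon)$ and $\mathsf{Select}(\epsilon)$ each require*

- *$n^{1-\delta}$ qubits of communication if one party holds $X$ and another holds $y$, even with unlimited entanglement;*
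- *$n^{1-\delta}$ calls to a block-encoding of $X$, even if $y$ is known;*
- *$n^{3/2-\delta}$ quantum queries to the entries of $X$, even if $y$ is known.*

**Result 2** (Informal version of Theorem 13). *For constant $\epsilon$, a classical description of $\epsilon$-minimisers for all penalties $\lambda'\ge\lambda$ can be computed with $\widetilde O(n)$ block-encoding calls, or in time $\widetilde O(n^{3/2})$ with entry queries.*

Thus one copy of one solution state is essentially as expensive as the whole path written out. The loss of $\delta$ in Result 1 cannot in general be removed.

**Result 3** (Informal version of Theorem 14). *If $\beta^*=0$, then $\mathsf{Select}(\epsilon)$ can be solved with $n^{1-\Omega(\epsilon^3)}$ qubits of communication.*

| Resource | Ridge state (known) | Lasso state, lower bound | Lasso path, upper bound |
|---|---|---|---|
| Qubits of communication | $\operatorname{poly}\log n$ | $n^{1-\delta}$ | $\widetilde O(n)$ |
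| Block-encoding calls | $\operatorname{poly}\log n$ | $n^{1-\delta}$ | $\widetilde O(n)$ |
| Entry queries to $X$ | $\widetilde O(\sqrt n)$ | $n^{3/2-\delta}$ | $\widetilde O(n^{3/2})$ |

*Table 1: Costs under Assumption 1 at small constant accuracy. The ridge column follows from [GSLW19, CMP23], since entry queries give a block-encoding with normalisation $\widetilde O(\sqrt n)$.*

To prove Result 1, we pass the unknown part of the input through a constant number of random channels whose weights are null columns of $X$. Each channel lowers the degree of every bounded polynomial. A cheap algorithm is therefore uncorrelated with the final output. The Lasso solution stays correlated with it, because the rule by which a feature joins the active set applies a nonlinearity to these same columns.

Section 2 collects tools, and Section 3 studies the Lasso solution. The algorithms are in Section 4 and the lower bounds in Section 5. Section 6 discusses limitations.

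### 1.3 Related work

For the norm-constrained Lasso with bounded entries and classical output, Chen and de Wolf [CdW23] proved the bounds $\widetilde O(\sqrt d/\epsilon^2)$ and $\Omega(\sqrt d/\epsilon^{1.5})$. The lower bound of [DLPRV25] adapts their argument. Bellante *et al.* [BVZ25] gave a quantum orthogonal matching pursuit. Majumdar [Maj26] argued informally that read-out costs obstruct quantum sparse coding; our bounds hold without any read-out. Montanaro and Shao [MS24] studied the quantum communication complexity of least squares.

Nonlinear maps of amplitudes were implemented in [GMF24], and Rattew *et al.* [RHGPR25] evaluate certain constant-depth networks in polylogarithmic time. Their activations vary on scale $1$, whereas the Lasso thresholds amplitudes on scale $n^{-1/2}$. On that finer scale, Kretschmer [Kre21] showed that favouring the heavy outcomes of a random $n$-dimensional state takes $\widetilde\Omega(n^{1/4})$ queries. A single thresholding step costs only $\widetilde O(\sqrt n)$ by amplitude estimation, so our bound has to use repeated nonlinearity.

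We borrow several ideas:

- Recursive amplification of approximate degree to $n^{1-\delta}$ is due to Bun and Thaler [BT17], who used a different gadget for worst-case Boolean circuits.
- Rounding correlated Gaussians to bits comes from work on Forrelation [AA18, RT19].
- Our passage from communication to degree is a version of Sherstov's pattern matrix method [She11].
- Leave-one-out arguments are standard in high-dimensional statistics [EBBLY13].
- Our test is motivated by the message-passing description of the Lasso [BM12] and by tree expansions of message passing [MW22]. The proof uses neither.

## 2 Preliminaries

### 2.1 Notations

We write $X_j$ for a column of $X$, $X_{\mathcal B}$ for a set of columns, and $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C>0$ may change from line to line. They depend only on $\lambda,\sigma,C_0$, and in Section 5 on $\delta$. Throughout, $n$ is large, "w.h.p." means with probability $1-o(1)$, and $O_P,o_P$ denote orders in probability.

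For $s\in\{\pm1\}^N$, let $s_S\triangleq\prod_{i\in S}s_i$ and $\hat f(S)\triangleq\mathbb E[f(s)s_S]$. The standard Gaussian density is $\varphi$, and $\mathrm{He}_k$ are its monic Hermite polynomials. Let

$$\eta_K(t)\triangleq\operatorname{sign}(t)\max\{|t|-K,0\},\qquad \eta\triangleq\eta_\lambda,\qquad \iota(t)\triangleq\mathbf 1[|t|>\lambda].$$

Finally, $Q$ projects onto the last $\lceil n/2\rceil$ coordinates of $\mathbb R^n$.

### 2.2 Concentration bounds and analytic tools

**Fact 3** ([Ver18, BDDW08]). *W.h.p., $\|X\|\le C$, $\max_{ij}|X_{ij}|\le C\sqrt{\log(n)/n}$, and $\|y\|\le C\sqrt n$. Also w.h.p., $\|Xb\|\ge\|b\|/2$ for all $b$ with at most $cn$ non-zero entries.*

The next fact follows from the low moments of a uniformly random unit vector.

**Fact 4.** *(a) If the joint law of $a,b\in\mathbb R^n$ is rotation invariant, then $\mathbb E|a^\top Qb-\frac12a^\top b|\le C\,\mathbb E[\|a\|\|b\|]/\sqrt n$.*

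*(b) Let $P$ project onto a subspace of dimension at most $2$. If the law of $a$ is invariant under the rotations fixing this subspace pointwise, then $\mathbb E|a^\top(u-Pu)|\le C\|u\|\,\mathbb E\|a\|/\sqrt n$ for every fixed $u$.*

**Fact 5** (Gaussian Poincaré inequality). *If $F_{\le k}$ is the Hermite expansion of a function $F$ of a standard Gaussian vector, truncated at degree $k\ge0$, then $\mathbb E(F-F_{\le k})^2\le\mathbb E\|\nabla F\|^2/(k+1)$.*

**Fact 6** (Bernstein's inequality [Boa54]). *If $F(t)$ is a finite linear combination of functions $e^{i\omega t}$ with $\omega\in[-\Gamma,\Gamma]$, then $\sup_{\mathbb R}|F^{(\ell)}|\le\Gamma^\ell\sup_{\mathbb R}|F|$.*

For $\chi\in\{\eta,\iota\}$, $\tau>0$, and $\kappa\in\mathbb R^p$, define

$$\chi_k(\tau)\triangleq\mathbb E[\chi(\tau Z)\mathrm{He}_k(Z)],\qquad \Psi_\chi(\tau,\kappa)\triangleq\sum_{k\ge0}\frac{\chi_k(\tau)}{k!\,\tau^k}\,\mathbb E\Big[(\kappa\cdot\nabla)^k\prod_{a=1}^p\sin z_a\Big],$$

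where $Z\in\mathbb R$ and $z\in\mathbb R^p$ are standard Gaussian.

**Lemma 7.** *The function $\Psi_\chi$ is continuous. If $(h,z)$ is a centred Gaussian vector with $z$ standard, $\operatorname{Var}h=\tau^2$, and $\operatorname{Cov}(h,z_a)=\kappa_a$, then $\mathbb E[\chi(h)\prod_a\sin z_a]=\Psi_\chi(\tau,\kappa)$. Uniformly for $\|\kappa\|_1\le1$ and $\tau$ in a compact subset of $(0,\infty)$,*

$$\Psi_\chi(\tau,\kappa)=\big(e^{-p/2}\tau^{-p}\chi_p(\tau)+O(\|\kappa\|_1)\big)\prod_{a=1}^p\kappa_a.\tag{1}$$

*For odd $q\ge3$, the coefficients for $(\chi,p)=(\eta,q)$ and $(\chi,p)=(\iota,q-1)$ are, respectively,*

$$\chi_p(\tau)=2\tau\,\varphi(\lambda/\tau)\mathrm{He}_{q-2}(\lambda/\tau)\qquad\text{and}\qquad \chi_p(\tau)=2\varphi(\lambda/\tau)\mathrm{He}_{q-2}(\lambda/\tau).\tag{2}$$

*Proof.* A monomial of $(\kappa\cdot\nabla)^k$ contributes only if it differentiates every $z_a$. So the expectation in the series vanishes for $k<p$ and equals $p!\,e^{-p/2}\prod_a\kappa_a$ for $k=p$. For $k>p$ its absolute value is at most $\frac{k!}{(k-p)!}\|\kappa\|_1^{k-p}\prod_a|\kappa_a|$. Since $|\chi_k(\tau)|\le(1+\tau)\sqrt{k!}$, the series converges locally uniformly and (1) follows.

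For the Gaussian identity, expand $\chi(h)$ in the polynomials $\mathrm{He}_k(h/\tau)$. Integration by parts gives $\mathbb E[\mathrm{He}_k(h/\tau)F(z)]=\tau^{-k}\mathbb E[(\kappa\cdot\nabla)^kF(z)]$. Equation (2) follows from $(\mathrm{He}_{k-1}\varphi)'=-\mathrm{He}_k\varphi$. ∎

### 2.3 Computational model

In the *entry model*, which is that of [DLPRV25], the algorithm knows $y$ and queries entries of $X$ in superposition. In the *communication model*, Alice holds $X$, Bob holds $y$, and they share arbitrary entanglement. Alice holds the output, which costs at most $\lceil\log_2d\rceil$ extra qubits.

In the *block-encoding model*, the algorithm has controlled access to a block-encoding of $X/\alpha$ with $\alpha=O(1)$, to a unitary preparing $|y\rangle$, and to their inverses. It knows $\|y\|$. Our algorithms keep numbers to $\operatorname{poly}\log n$ bits. Our lower bounds allow the algorithm to know $\beta^*$.

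**Fact 8.** *Let $\rho$ be the output density matrix and $H$ a Hermitian matrix with $\|H\|\le1$.*

*(a) [BBCMW01] Fix the input except for the signs of some entries of $X$. After $T$ entry queries, $\operatorname{tr}(H\rho)$ is a polynomial of degree at most $2T$ in these signs.*

*(b) (See [LS09].) After $T$ qubits of communication, $\operatorname{tr}(H\rho)=\langle\phi(X),\psi(y)\rangle$ for Hilbert-space vectors of norm at most $2^T$.*

For (b), expand each transmitted qubit in the standard basis. The final state becomes $\sum_{b\in\{0,1\}^T}(A_b(X)\otimes B_b(y))|\Phi\rangle$ with contractions $A_b,B_b$. The vectors $\phi,\psi$ then have one component of norm at most $1$ for each pair $(b,b')$.

### 2.4 Quantum subroutines

**Fact 9.** *Suppose the bounds of Fact 3 hold, and let $u$ be a classical vector with $\|u\|=O(\sqrt n)$. Each entry of $Xu$, or of $X^\top u$, can be estimated within $\zeta$, with failure probability $1/\operatorname{poly}(n)$, at a total cost of*

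- *$\widetilde O(n^{3/2}/\zeta)$ time in the entry model, by amplitude estimation [CdW23, DLPRV25];*
- *$\widetilde O(n/\zeta^2)$ calls in the block-encoding model, by $\ell_\infty$-tomography [ACGN23, Theorem 23]. The same bound applies to estimating $y$.*

**Fact 10.** *(a) [Mon15] Suppose measuring a state gives a random variable of variance at most $\Sigma^2$. Its mean can be estimated within $\zeta\le\Sigma$, with bounded error, from $\operatorname{poly}\log(2\Sigma/\zeta)$ copies of the state and $\widetilde O(\Sigma/\zeta)$ reflections about it.*

*(b) [Amb07, MNRS11] The reflection about the normalised state $\sum_{S\subseteq[n],|S|=t}|S,(y_i)_{i\in S}\rangle$ can be implemented to error $1/\operatorname{poly}(n)$ with $\widetilde O(\sqrt t)$ queries to $y$.*

## 3 The Lasso solution on Gaussian data

The solution $\hat\beta$ is almost surely unique [Tib13]. Let $r\triangleq y-X\hat\beta$. The KKT conditions say that $|X_j^\top r|\le\lambda$ for all $j$, and $X_j^\top r=\lambda\operatorname{sign}\hat\beta_j$ for $j\in\mathcal A$. They imply that $r$ is the projection of $y$ onto $\{u:\|X^\top u\|_\infty\le\lambda\}$, and that

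$$\tfrac12\|X(\beta-\hat\beta)\|^2\le\mathcal L^{(\lambda)}(\beta)-\mathcal L^{(\lambda)}(\hat\beta),\qquad \langle r,y\rangle=\|r\|^2+\lambda\|\hat\beta\|_1.\tag{3}$$

Let $\Pi_j$ be the projection onto $\{u:|X_i^\top u|\le\lambda\text{ for all }i\ne j\}$. The residual of the Lasso without feature $j$ is $r^{(j)}\triangleq\Pi_j(y)$. Put $h_j\triangleq X_j^\top r^{(j)}$.

If $j$ is null, then $X_j$ is independent of $r^{(j)}$. Rotating $X$ and $w$ together preserves their law, fixes $\hat\beta$, and rotates $y$, $r$, and $r^{(j)}$.

**Lemma 11.** *Almost surely, for every $j$,*

$$\mathbf 1[j\in\mathcal A]=\iota(h_j),\qquad X_j^\top r=h_j-\eta(h_j),\qquad \|r-r^{(j)}\|\le|\hat\beta_j|\,\|X_j\|.$$

*Proof.* If $|h_j|\le\lambda$, the solution without feature $j$ satisfies all KKT conditions. Hence $\hat\beta_j=0$ and $r=r^{(j)}$.

If $|h_j|>\lambda$, that solution is not optimal, so $\hat\beta_j\ne0$. The function

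$$G(b)\triangleq X_j^\top\Pi_j(y-bX_j)\tag{4}$$

is non-increasing because projections are monotone. It satisfies $G(0)=h_j$ and $G(\hat\beta_j)=X_j^\top r=\lambda\operatorname{sign}\hat\beta_j$. Hence $\hat\beta_j$ and $h_j$ have the same sign, which proves the second identity.

Finally, setting $\hat\beta_j$ to zero raises the cost by exactly $\frac12\hat\beta_j^2\|X_j\|^2$. The solution without feature $j$ costs no more than this, and (3) gives the last claim. ∎

**Lemma 12.** *Under Assumption 1:*

*(a) W.h.p., every $\beta$ with $\mathcal L^{(\lambda)}(\beta)\le\|y\|^2$ has $\|\beta\|\le C\sqrt n$.*

*(b) For null $j$, $\mathbb E|\hat\beta_j|\le C$ and $\|r-r^{(j)}\|=O_P(1)$.*

*(c) W.h.p., $c\sqrt n\le\|r\|\le C\sqrt n$.*

*(d) With probability at least $9/10$, $\langle r,w\rangle\ge cn$.*

*Proof.* (a) Such a $\beta$ has $\|X\beta\|\le C\sqrt n$ and $\|\beta\|_1\le Cn$. Outside its $cn$ largest entries, it has norm at most $\|\beta\|_1/\sqrt{cn}$. Fact 3 then bounds the norm of the largest entries.

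(b) The null features are exchangeable, and $\|\hat\beta\|_1\le\|y\|^2/(2\lambda)$. Now apply Lemma 11.

(c) The upper bound follows from $\|r\|\le\|y\|$. For every $K>0$,

$$\langle w,y\rangle\le\|w\|\|r\|+K\|\hat\beta\|_1+\|\eta_K(X^\top w)\|\,\|\hat\beta\|.$$

The left side is $(\sigma^2+o_P(1))n$. Given $w$, the entries of $X^\top w$ are i.i.d. $\mathcal N(0,\|w\|^2/n)$. By (a), a large constant $K$ makes the last term at most $\sigma^2n/2$ w.h.p. Also $\lambda\|\hat\beta\|_1\le\|r\|\|y\|$ by (3). The lower bound follows.

(d) Fix a null $j$, and let $\mathcal X$ denote the other columns. By (b) and (c), there is a constant $p_0>0$ such that $\mathbb P[h_j>\lambda+1\mid\mathcal X]\ge p_0$ w.h.p. By (b) and Markov's inequality, there is a constant $K$ such that $\mathbb P[\hat\beta_j>K\mid\mathcal X]\le p_0/2$ with probability at least $19/20$.

The function (4) always has $G(0)-G(K)\ge0$. This difference is at least $1$ when $h_j>\lambda+1$ and $\hat\beta_j\le K$. So $\mathbb E[G(0)-G(K)\mid\mathcal X]\ge p_0/2$ with probability at least $19/20-o(1)$.

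On the other hand, let $\widetilde w=w-KX_j$. Then $\mathbb E[X_j\mid\widetilde w,\mathcal X]=-K\widetilde w/(\sigma^2n+K^2)$ and $\mathbb E[G(0)\mid\mathcal X]=0$. Therefore

$$\mathbb E[G(0)-G(K)\mid\mathcal X]=\frac K{\sigma^2n+K^2}\,\mathbb E\big[\langle\widetilde w,\Pi_j(X\beta^*+\widetilde w)\rangle\mid\mathcal X\big].$$

The last expectation equals $\langle w,r\rangle+O_P(\sqrt n)$. Indeed, each of the following steps changes it by $O_P(\sqrt n)$: replacing $\widetilde w$ by $w$, since $\Pi_j$ is $1$-Lipschitz; removing the expectation, by Fact 5 with $k=0$; and replacing $r^{(j)}$ by $r$, by (b). ∎

## 4 Quantum algorithms

### 4.1 The whole path

The matching upper bounds need only standard components.

**Theorem 13.** *Under Assumption 1, there is an algorithm that w.h.p. outputs a piecewise constant path of $\epsilon$-minimisers of $\mathcal L^{(\lambda')}$ for all $\lambda'\ge\lambda$. It takes time $\widetilde O(n^{3/2})\operatorname{poly}(1/\epsilon)$ in the entry model, or $\widetilde O(n)\operatorname{poly}(1/\epsilon)$ calls in the block-encoding model.*

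*Proof.* Assume $\epsilon\le1$. An $\frac\epsilon3$-minimiser at $\lambda'$ is an $\epsilon$-minimiser throughout $[\lambda',(1+\frac\epsilon3)\lambda']$. The zero vector is optimal for $\lambda'\ge C\sqrt n\ge\|X^\top y\|_\infty$. So it suffices to treat $O(\epsilon^{-1}\log n)$ values of $\lambda'$.

Fix one, with solution $\beta'$. By Lemma 12, $\|\beta'\|\le C\sqrt n$ and $\min\mathcal L^{(\lambda')}\ge\min\mathcal L^{(\lambda)}\ge cn$. Take a constant $\alpha\ge\max\{1,\|X\|\}$. Starting from $\beta_0=0$, run $N$ steps of inexact proximal gradient descent [SLB11]:

$$\beta_{t+1}=\eta_{\lambda'/\alpha^2}\big(\beta_t-\alpha^{-2}(X^\top(X\beta_t-y)+e_t)\big),\qquad\|e_t\|\le\sqrt n/N.$$

The exact step is non-expansive and fixes $\beta'$, so $\|\beta_t-\beta'\|\le C\sqrt n$ for $t\le N$. Hence Fact 9 with $\zeta=c/N$ implements each step. The usual descent inequality reads

$$\mathcal L^{(\lambda')}(\beta_{t+1})-\mathcal L^{(\lambda')}(\beta')\le\tfrac{\alpha^2}2\big(\|\beta_t-\beta'\|^2-\|\beta_{t+1}-\beta'\|^2\big)+\langle e_t,\beta'-\beta_{t+1}\rangle.$$

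Summing over $t$ shows that the average iterate has excess cost at most $Cn/N$. Take $N=O(1/\epsilon)$. ∎

### 4.2 Sublinear feature selection

**Theorem 14.** *Under Assumption 1 with $\beta^*=0$, for every fixed $\epsilon\in(0,1)$ there is $k=O(\epsilon^{-3})$ such that $\mathsf{Select}(\epsilon)$ can be solved with $\widetilde O(n^{k/(k+1)})$ qubits of communication.*

*Proof.* Alice knows the function $y\mapsto h_j=X_j^\top\Pi_j(y)$. It is odd, and w.h.p. it is $2$-Lipschitz. Let $P$ be its Hermite truncation at degree $k$. By Fact 5, $\mathbb E_yP^2\le4\sigma^2$ and $\mathbb E_y(h_j-P)^2\le4\sigma^2/k$.

Write $P=\sum_{|J|\le k}P_J$ with orthogonal terms, where $P_J$ depends only on the coordinates in $J$. For a uniformly random $t$-subset $S\subseteq[n]$, set

$$Y\triangleq\sum_{J\subseteq S}P_J(y)/\mathbb P[J\subseteq S].$$

Then $\mathbb E_SY=P(y)$. Orthogonality gives $\mathbb E_y\mathbb E_SY^2=O_k((n/t)^k)$. Except with probability $\epsilon/4$ over $y$, we thus have $\mathbb E_SY^2=O_{k,\epsilon}((n/t)^k)$.

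By Fact 10, Alice can estimate $P(y)$ within a constant $\zeta$, with failure probability $\epsilon/4$, using $\widetilde O(t+\sqrt t\,(n/t)^{k/2})$ queries to Bob. Take $t=\lceil n^{k/(k+1)}\rceil$.

She answers "active" if the estimate exceeds $\lambda$ in absolute value. By Lemma 11, any further error requires $|h_j-P|>\zeta$ or $||h_j|-\lambda|\le2\zeta$. By Lemma 12(b,c), $h_j$ is w.h.p. conditionally Gaussian with variance at least $c$. These events therefore have total probability $O(1/(k\zeta^2)+\zeta)+o(1)$. Take $\zeta=c\epsilon$ and $k=\lceil C\epsilon^{-3}\rceil$. ∎

## 5 Lower bounds for the Lasso

**Theorem 15.** *For every $\lambda,\sigma,C_0$ and $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds under Assumption 1 for all large $n$. Every quantum algorithm for $\mathsf{State}(\epsilon)$ or $\mathsf{Select}(\epsilon)$ uses more than $n^{1-\delta}$ qubits in the communication model, and more than $n^{3/2-\delta}$ queries in the entry model.*

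**Corollary 16.** *Suppose the input is given by two unitaries on $n^{o(1)}$ qubits, one depending only on $X$ and the other only on $y$. For every $\delta\in(0,1)$ there is $\epsilon>0$ such that both tasks need $n^{1-\delta}$ calls to either unitary, even if the other input is known.*

*Proof.* One party runs the algorithm and sends the query register to the other party for each call. Apply Theorem 15 with $\delta/2$. ∎

### 5.1 A channel that lowers the degree

Let $B$ be a matrix with $\|B\|\le1$, with $N$ columns, and with rows indexed by $[m]\times[p]$. It defines a channel from $s\in\{\pm1\}^N$ to $s'\in\{\pm1\}^m$:

1. Draw independent $g_i\in\mathbb R$ with densities $(1+s_i\sin t)\varphi(t)$.
2. Set $z=Bg+\xi$, with independent $\xi\sim\mathcal N(0,I-BB^\top)$.
3. Draw independent signs $s'_j$ with means $\prod_{a=1}^p\sin z_{j,a}$.

If $s$ is uniform, then $g$ and $z$ are standard Gaussian and $s'$ is uniform. Moreover, $\mathbb E[s_i\mid g]=\sin g_i$ and $\mathbb E[g_i\mid s]=e^{-1/2}s_i$.

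Let $\Gamma_B(\ell,D)$ be the maximum of $\mu^\top B\nu$ over vectors with entries in $\{0,\pm1\}$, where $\mu$ has at most $\ell$ non-zero entries and $\nu$ has at most $D$.

**Lemma 17.** *Let $s$ be uniform, and let $f:\{\pm1\}^N\to\mathbb R$ have degree at most $D$. For non-empty $S\subseteq[m]$ and $\ell=p|S|$,*

$$|\mathbb E[f(s)s'_S]|\le\|f\|_\infty\big(e\,\Gamma_B(\ell,D)/\ell\big)^\ell.$$

*Proof.* Extend $f$ multilinearly. It remains bounded by $\|f\|_\infty$ on $[-1,1]^N$, and $\mathbb E[f(s)\mid g]=f(\sin g)$. We can write $g=B^\top z+\xi'$ with $\xi'$ independent of $z$. Hence

$$F(z)\triangleq\mathbb E[f(s)\mid z]=\mathbb E_{\xi'}f\big(\sin(B^\top z+\xi')\big).$$

This function is bounded by $\|f\|_\infty$ everywhere. It is a linear combination of exponentials $e^{i\langle z,B\nu\rangle}$, with $\nu$ as in the definition of $\Gamma_B$.

Let $J=S\times[p]$ and $\partial_J=\prod_{i\in J}\partial_i$. Then $\mathbb E[f(s)s'_S]=\mathbb E[F(z)\prod_{i\in J}\sin z_i]$. Average first over the signs of $(z_i)_{i\in J}$. This gives $\prod_{i\in J}\frac12\sin|z_i|$ times the integral of $\partial_JF$ over the box $\prod_{i\in J}[-|z_i|,|z_i|]$. Since $\mathbb E|z_i|\le1$, the expectation is at most $\sup|\partial_JF|$ in absolute value.

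For uniformly random $\mu\in\{\pm1\}^J$, polarisation gives

$$\ell!\,\partial_J=\mathbb E_\mu\big[\mu_J\,(\mu\cdot\nabla)^\ell\big].$$

Along any line in direction $\mu$, the frequencies of $F$ are at most $\Gamma_B(\ell,D)$ in absolute value. Fact 6 and $\ell!\ge(\ell/e)^\ell$ finish the proof. ∎

### 5.2 A test built from the null features

Choose $L$ with $(2/3)^{L-1}\le\delta/2$. Let $m$ be the largest multiple of $99$ not exceeding $n/(3C_0L)$. Take disjoint sets $\mathcal B_1,\dots,\mathcal B_L$ of $m$ null features, each identified with $[m]$.

For $q\in\{9,11\}$, split $[m]$ into equal parts $R_1,\dots,R_q$. For $g\in\mathbb R^m$, let $g[a]$ be $g$ with its entries outside $R_a$ set to zero.

The test is a chain $s^0\to s^1\to\dots\to s^L$ of the above channels. Channel $l$ has matrix $B_l$ and intermediate vectors $g^l,z^l$. It has $p=q$, except that the last channel has $p=q-1$ for the task $\mathsf{Select}$. In all cases $p\ge8$.

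Let $\theta\in(0,1)$ be a small constant, fixed in Section 5.4. Set $V_l\triangleq QX_{\mathcal B_l}$ for $l\ge1$, and

$$(B_lg)_{j,a}\triangleq\theta\,X_j^\top V_{l-1}\,g[a]\quad(j\in\mathcal B_l),\qquad u_a^l\triangleq V_{l-1}\,g^l[a].\tag{5}$$

The start of the chain depends on the model, as does the data $\mathcal D$ on which we will condition.

**Communication model.** Choose orthonormal vectors $v_1,\dots,v_{n-1}$ perpendicular to $X\beta^*$, as a function of $X\beta^*$. Set $V_0\triangleq[v_1,\dots,v_m]$ and $s_i^0\triangleq\operatorname{sign}(v_i^\top w)$ for $i\in[m]$. Use (5) for all $l\ge1$, and let $\mathcal D\triangleq X$.

**Entry model.** Set $s^0_{ij}\triangleq\operatorname{sign}X_{ij}$ for $i\in[m]$ and $j\in\mathcal B_1$. Use (5) for $l\ge2$. For $l=1$, set

$$(B_1g)_{j,a}\triangleq\frac\theta{\sqrt n}\sum_{i\in R_a}\operatorname{sign}(y_i)\,g_{ij},\qquad (u_a^1)_i\triangleq\sqrt{\tfrac2{\pi e}}\operatorname{sign}(y_i)\,\mathbf 1[i\in R_a].\tag{6}$$

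Let $\mathcal D$ consist of $y$ and all of $X$ except the signs $s^0$.

In both models, $s^0$ is uniform given $\mathcal D$. Since $Q$ annihilates the first $m$ coordinates, $\mathcal D$ determines $QX$ and every $B_l$. For small $\theta$ we have $\|B_l\|\le1$ w.h.p.; when this fails, replace $B_l$ by $0$.

In the communication model we also symmetrise the protocol. Let $U$ be a uniformly random signed permutation of $v_1,\dots,v_{n-1}$ that fixes their orthogonal complement. We run the protocol on $(UX,Uy)$. This pair has the same law and the same Lasso cost function as $(X,y)$, so the success probability is unchanged.

### 5.3 Cheap algorithms are uncorrelated with the test

**Lemma 18.** *There is an event $\mathcal R$, determined by $\mathcal D$ and holding w.h.p., on which $\|QX\|\le C$ and the following holds. Let $\rho$ be the output of an algorithm that uses at most $2n^{1-\delta}$ qubits of communication, or at most $2n^{3/2-\delta}$ entry queries. For every Hermitian $H$ with $\|H\|\le1$, possibly depending on $\mathcal D$, and all $j\ne j'$,*

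$$\big|\mathbb E[\operatorname{tr}(H\rho)\,s^L_js^L_{j'}\mid\mathcal D]\big|\le n^{-2}.$$

*Proof.* Put $a_l\triangleq(2/3)^{L-l}$ and $D_l\triangleq n^{1-a_l}$ for $0\le l\le L$. In the entry model, use $D_0\triangleq4n^{3/2-\delta}$ instead.

*Step 1 (the matrices).* Consider (5), and condition on $V_{l-1}$, whose norm is at most $C$ w.h.p. For fixed $\mu,\nu$ as in the definition of $\Gamma$, the variable $\mu^\top B_l\nu$ is centred Gaussian with variance at most $C\ell D/n$. There are at most $n^{2(\ell+D)}$ such pairs. By a union bound, w.h.p., for all $\ell,D\ge1$,

$$\Gamma_{B_l}(\ell,D)\le C\sqrt{\ell D(\ell+D)\log(n)/n}.$$

Let $\mathcal R$ be this event together with $\|QX\|\le C$. Since $D_{l-1}/\sqrt{nD_l}=n^{-a_l/6}$, on $\mathcal R$ we have

$$e\,\Gamma_{B_l}(\ell,D_{l-1})/\ell\le n^{-a_l/7}\qquad\text{for all }\ell\ge D_l.\tag{7}$$

For (6), each column of $B_1$ has one non-zero entry, so $\Gamma_{B_1}(\ell,D)\le D/\sqrt n$. The left side of (7) is then at most $4e\,n^{a_1-\delta}\le4e\,n^{-a_1}$. So (7) holds in this case too.

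*Step 2 (the initial degree).* Fix $\mathcal D$ in $\mathcal R$, and let $f_l(s^l)\triangleq\mathbb E[\operatorname{tr}(H\rho)\mid\mathcal D,s^l]$. Then $|f_l|\le1$, and $f_l(s^l)=\mathbb E[f_{l-1}(s^{l-1})\mid s^l]$ by the Markov property. Call $f_l$ *tame* if it is uniformly within $n^{-\omega(1)}$ of a polynomial of degree at most $D_l$.

In the entry model, $f_0$ is tame by Fact 8(a).

In the communication model, use Fact 8(b) with $T\le2n^{1-\delta}$. Write $Uv_i=\varepsilon_iv_{\pi(i)}$, and define

$$\hat\phi_\pi(S)\triangleq\mathbb E_\varepsilon[\varepsilon_S\,\phi(UX)],\qquad\hat\psi(S)\triangleq\mathbb E_w\Big[\psi(X\beta^*+w)\prod_{i\in S}\operatorname{sign}(v_i^\top w)\Big].$$

Since $Uy=X\beta^*+Uw$, we have $\hat f_0(S)=\mathbb E_\pi\langle\hat\phi_\pi(S),\hat\psi(\pi S)\rangle$ for $S\subseteq[m]$. A fixed set of more than $D_0$ elements lies in $\pi([m])$ with probability at most $(m/(n-1))^{D_0}\le2^{-D_0}$. The Cauchy–Schwarz and Bessel inequalities give

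$$\sum_{|S|>D_0}|\hat f_0(S)|\le2^T\Big(\mathbb E_\pi\sum_{S\subseteq[m],\,|S|>D_0}\|\hat\psi(\pi S)\|^2\Big)^{1/2}\le4^T2^{-D_0/2}.$$

As $a_0\le\delta/3$, the function $f_0$ is tame here as well.

*Step 3 (induction).* Suppose that $f_{l-1}$ is tame and $l<L$. Let $f$ be its approximating polynomial, so $\|f\|_\infty\le2$. The function $\mathbb E[f(s^{l-1})\mid s^l]$ approximates $f_l$ equally well. By Lemma 17 and (7), its Fourier coefficients above degree $D_l$ have absolute sum at most

$$2\sum_{k>D_l}\binom mk n^{-8ka_l/7}\le2\sum_{k>D_l}\big(e\,n^{-a_l/7}\big)^k.$$

This is $n^{-\omega(1)}$ because $D_l\ge n^{1/3}$. So $f_l$ is tame.

Finally, $D_L=1$. Apply Lemma 17 and (7) to the approximant of $f_{L-1}$, with $S=\{j,j'\}$ and hence $\ell\ge16$. The expectation in the statement is at most $2n^{-16/7}+n^{-\omega(1)}\le n^{-2}$ in absolute value. ∎

### 5.4 The Lasso is correlated with the test

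Let $\tau\triangleq\|r\|/\sqrt n$, and define the *overlaps* $\kappa_a^l\triangleq\theta\langle r,u_a^l\rangle/n$. W.h.p.,

$$c\le\tau\le C\qquad\text{and}\qquad|\kappa_a^l|\le C\theta,\tag{8}$$

with constants independent of $\theta$.

**Lemma 19.** *Let $J$ be $\mathcal B_l$ or one of its $q$ parts. For $\chi\in\{\eta,\iota\}$,*

$$\frac1{|J|}\sum_{j\in J}s_j^l\,\chi(h_j)=\Psi_\chi(\tau,\kappa^l)+o_P(1),\tag{9}$$

$$\frac1{|J|}\sum_{j\in J}s_j^l\,X_j^\top Qy=o_P(1),\qquad\frac1{|J|}\sum_{j\in J}s_j^l\,X_j^\top Qr=-\tfrac12\Psi_\eta(\tau,\kappa^l)+o_P(1).\tag{10}$$

*Proof.* We drop the superscript $l$ and use a second-moment argument. Fix distinct $j,j'\in\mathcal B_l$; all such pairs are exchangeable. Consider

$$W_j\triangleq\big(h_j,\ X_j^\top Qr^{(j)},\ X_j^\top Qy,\ z_{j,1},\dots,z_{j,p}\big),$$

and likewise $W_{j'}$.

Let $\bar r$ be the residual with both features removed. Let $\mathcal F$ be generated by $w$, the other columns, and $u_1,\dots,u_p$. The columns $X_j,X_{j'}$ are independent of $\mathcal F$, because the earlier channels do not use $\mathcal B_l$.

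Lemma 12(b), applied to the design without $j$, gives $\|r^{(j)}-\bar r\|=O_P(1)$. This difference is independent of $X_j$. So replacing $r^{(j)}$, $r^{(j')}$, and $r$ by $\bar r$ changes $W_j$, $W_{j'}$, $\tau$, and $\kappa$ by $o_P(1)$. We make this replacement and find the joint law given $\mathcal F$.

*Case 1 (channel (5)).* Here $z_{j,a}=\theta X_j^\top u_a+\xi_{j,a}$ w.h.p. Let $V_{[a]}$ consist of the columns of $V_{l-1}$ in $R_a$, and put $\omega_a\triangleq\theta^2\|V_{[a]}\|_F^2/n$. Since $g$ is standard Gaussian given $V_{l-1}$,

$$\theta^2\langle u_a,u_b\rangle/n=\omega_a\mathbf 1[a=b]+o_P(1).$$

For $i,i'\in\{j,j'\}$, Chebyshev's inequality gives

$$(BB^\top)_{(i,a),(i',b)}=\theta^2X_i^\top V_{[a]}V_{[a]}^\top X_{i'}\,\mathbf 1[a=b]=\omega_a\mathbf 1[i=i',\,a=b]+o_P(1).$$

Up to $o_P(1)$, we may therefore take these $\xi_{i,a}$ to be Gaussian with variance $1-\omega_a$, independent of each other and of $X_j,X_{j'}$. All other terms are linear in $X_j$ or $X_{j'}$. Thus $W_j,W_{j'}$ are conditionally independent Gaussian vectors, up to $o_P(1)$.

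*Case 2 (channel (6)).* The pairs $(\sqrt nX_{ij},g_{ij})$ are i.i.d., with standard Gaussian marginals and covariance $\sqrt{2/(\pi e)}$. The noise $\xi$ has independent entries. By rotation invariance, $\|\bar r\|_\infty$ and $\|y\|_\infty$ are $O_P(\sqrt{\log n})$. Lyapunov's central limit theorem, applied given $\mathcal F$, shows that $W_j,W_{j'}$ are asymptotically independent Gaussian vectors.

In both cases the conditional covariance matrices are tight. Pass to a subsequence on which they converge in law. Given the limiting matrix, $W_j$ and $W_{j'}$ are independent and centred Gaussian, with $z_{j,\cdot}$ standard, $\operatorname{Var}h_j=\tau^2>0$, and $\operatorname{Cov}(h_j,z_{j,a})=\kappa_a$.

In this limit, $s_j\chi(h_j)$ has conditional mean $\Psi_\chi(\tau,\kappa)$ by Lemma 7. The product of $s_j$ with any coordinate of $W_j$ has conditional mean zero, by Gaussian integration by parts and $p\ge2$.

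Before the limit, the first three coordinates of $W_j$ have bounded moments of every order, since each is conditionally Gaussian with variance at most $\|y\|^2/n$. Also, $\Psi_\chi$ is bounded on the event (8). Uniform integrability therefore gives

$$\mathbb E\big[\mathbf 1_{(8)}\,(s_j\chi(h_j)-\Psi_\chi)(s_{j'}\chi(h_{j'})-\Psi_\chi)\big]\to0.$$

Chebyshev's inequality proves (9). The same argument proves the first part of (10), and shows that the average of $s_jX_j^\top Qr^{(j)}$ is $o_P(1)$.

For the remaining claim, Lemma 11 gives

$$X_j^\top Qr=X_j^\top Qr^{(j)}-\tfrac12\eta(h_j)+e_j,\qquad e_j\triangleq X_j^\top(Q-\tfrac12I)(r-r^{(j)}).$$

By Fact 4(a) and Lemma 11, $\sum_j\mathbb E|e_j|\le Cn^{-1/2}\,\mathbb E[\|X\|^2\|\hat\beta\|_1]=O(\sqrt n)$. This is $o(|J|)$. ∎

The polynomials $\mathrm{He}_7$ and $\mathrm{He}_9$ have no common positive root. Otherwise the three-term recurrence would make it a root of $\mathrm{He}_8$, and then of $\mathrm{He}_0=1$. Define the events

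$$\mathcal E_q\triangleq\big\{\langle r,w\rangle\ge c_0n\ \text{ and }\ |\mathrm{He}_{q-2}(\lambda/\tau)|\ge c_0\big\}.$$

By compactness and Lemma 12(c,d), a small constant $c_0>0$ gives $\mathbb P[\mathcal E_9\cup\mathcal E_{11}]\ge9/10-o(1)$.

We now fix $\theta$ so small that, on $\mathcal E_q$ and (8), the error term in (1) is at most half the leading term in both cases of (2).

**Lemma 20.** *There is a constant $c_1>0$ such that the following holds on $\mathcal E_q$, outside an event of probability $o(1)$. The tests for $\mathsf{State}$ and $\mathsf{Select}$ satisfy, respectively,*

$$\Big|\sum_{j\in\mathcal B_L}s_j^L\,X_j^\top QX\hat\beta\Big|\ge c_1n\qquad\text{and}\qquad\Big|\sum_{j\in\mathcal B_L}s_j^L\,\mathbf 1[j\in\mathcal A]\Big|\ge c_1n.$$

*Proof.* We show by induction that all overlaps are bounded away from zero.

In the communication model, condition on $X\beta^*$, $w$, and $g^1$, and apply Fact 4(b) to $r$. The vector $u_a^1$ is perpendicular to $X\beta^*$, and the component of $w$ along $X\beta^*$ has norm $O_P(1)$. Hence

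$$\langle r,u_a^1\rangle=\frac{\langle r,w\rangle\langle w,u_a^1\rangle}{\|w\|^2}+O_P(\sqrt n).$$

The law of large numbers gives $\langle w,u_a^1\rangle=(\sigma\sqrt{2/(\pi e)}+o_P(1))\,m/q$. So $\kappa_a^1\ge c$ on $\mathcal E_q$.

In the entry model, condition on $y$ to get the same formula with $y$ in place of $w$. Here $\langle r,y\rangle\ge\|r\|^2\ge cn$ by (3), and $\langle y,u_a^1\rangle\ge cn$ w.h.p. So again $\kappa_a^1\ge c$.

For $l<L$, definition (5) gives

$$\kappa_a^{l+1}=\frac\theta n\sum_{j\in R_a\subseteq\mathcal B_l}g_j^{l+1}\,X_j^\top Qr.$$

Given the data and $s^l$, the $g_j^{l+1}$ are independent, with means $e^{-1/2}s_j^l$ and variances at most $1$. Since $\|X^\top Qr\|^2=O_P(n)$, replacing them by their means changes the overlap by $o_P(1)$. By (10),

$$\kappa_a^{l+1}=-\frac{\theta m}{2\sqrt e\,qn}\,\Psi_\eta(\tau,\kappa^l)+o_P(1).\tag{11}$$

By (1), (2), and the choice of $\theta$, we have $|\Psi_\eta(\tau,\kappa^l)|\ge c\prod_a|\kappa_a^l|$. This completes the induction, as $L$ is constant.

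Finally, $X\hat\beta=y-r$, so (10) shows that the first sum is $m(\frac12\Psi_\eta(\tau,\kappa^L)+o_P(1))$. By Lemma 11 and (9), the second is $m(\Psi_\iota(\tau,\kappa^L)+o_P(1))$. Apply (1) and (2) once more. ∎

### 5.5 Proof of Theorem 15

Suppose an algorithm stays within the stated budget.

*State preparation.* For $j\in\mathcal B_L$, let $M_j\triangleq X^\top QX_j$, which is determined by $\mathcal D$. Put $b\triangleq\sum_js_j^LM_j$, and expand $b^\top\rho\,b$.

On $\mathcal R$, the diagonal terms sum to $\operatorname{tr}(\rho\sum_jM_jM_j^\top)\le\|QX\|^4\le C$. For $j\ne j'$, apply Lemma 18 to a constant multiple of $M_jM_{j'}^\top+M_{j'}M_j^\top$. For both values of $q$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal R}\,b^\top\rho\,b]\le C+Cm^2n^{-2}=O(1).\tag{12}$$

The algorithm succeeds with probability at least $2/3$. So for one of the two values of $q$, the following hold together with probability at least $1/4$: success, $\mathcal R$, Fact 3, Lemma 12(a), and the conclusion of Lemma 20.

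On this event, $\|b\|\le C\sqrt n$ and $|b^\top\hat\beta|\ge c_1n$. For $\epsilon\le1$, every $\epsilon$-minimiser $\beta$ has $\|\beta\|\le C\sqrt n$. By (3), it also satisfies

$$|b^\top(\beta-\hat\beta)|\le\|X_{\mathcal B_L}s^L\|\,\|X(\beta-\hat\beta)\|\le C\sqrt\epsilon\,n.$$

For small $\epsilon$, any state $\rho'$ within trace distance $\epsilon$ of $|\beta\rangle$ therefore has

$$b^\top\rho'b\ge\frac{(b^\top\beta)^2}{\|\beta\|^2}-\epsilon\|b\|^2\ge cn.$$

The quantity $b^\top\rho'b$ is non-negative for every state. Hence the expectation in (12) is at least $cn/4$, a contradiction.

*Feature selection.* Let $P_j$ be the probability, given its input, that the algorithm declares $j$ active. Two independent runs accept $j$ and $j'$ with probability $P_jP_{j'}$. Lemma 18 thus gives

$$\mathbb E\Big[\mathbf 1_{\mathcal R}\Big(\sum_{j\in\mathcal B_L}s_j^LP_j\Big)^2\Big]\le m+1.$$

Correctness means that $\sum_j\mathbb E|P_j-\mathbf 1[j\in\mathcal A]|\le\epsilon d$. Consequently,

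$$\mathbb E\Big|\sum_{j\in\mathcal B_L}s_j^L\,\mathbf 1[j\in\mathcal A]\Big|\le\epsilon d+o(n).$$

By Lemma 20, the left side is at least $2c_1n/5$ for one of the two values of $q$. This is a contradiction when $\epsilon<c_1/(3C_0)$. ∎

## 6 Discussion and future work

As the accuracy tends to zero, the exponent of the cost of preparing the Gaussian Lasso state tends to $1$ with block-encodings and to $3/2$ with entry queries. Both exceed the known ridge exponents by $1$. In particular, no block-encoding algorithm has cost $n^{0.99}F(1/\epsilon)$, whatever the function $F$. Since $|\mathcal A|\le n$, none has cost $|\mathcal A|^{0.99}F(1/\epsilon)\operatorname{poly}\log(nd)$ either.

The results have three limitations. First, the accuracy in Theorem 15 is a very small constant: iterating (11) gives $\epsilon=\exp(-\delta^{-O(1)})$. Theorem 14 shows that some dependence on $\delta$ is necessary for $\mathsf{Select}$ in the communication model, and the true dependence is open.

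Second, we treat $d=\Theta(n)$ and constant $\lambda$, where the active set has linear expected size. This does not conflict with the Gaussian speedups of [DLPRV25], which concern sparse $y$ and $|\mathcal A|=O(n/\log d)$. It would be interesting to find the average-case cost of the solution state when $d$ is polynomially larger than $n$.

Third, we have not proved a matching upper bound for $\mathsf{Select}$ in the entry model.

Lemma 18 makes no use of the Lasso. The method should therefore apply to any estimator with an analogue of the leave-one-out identities in Lemma 11. The group and fused Lasso are natural candidates.
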